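# THE FRANKL–RÖDL THEOREM AT ORDER TWO OF THE LASSERRE HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=H(n,\mathcal D)$ be the graph on $\{0,1\}^n$ in which two words are adjacent when their Hamming distance lies in a nonempty set $\mathcal D$. We show that the order two Lasserre bound $\psi^{(2)}(G)$ of Gvozdenović and Laurent determines the logarithm of the fractional chromatic number of $G$ within an absolute constant factor, for all $n$ and $\mathcal D$. In particular, for even $d=(1-\gamma)n\ge n/2$, sums of squares of degree four certify that a binary code avoiding the distance $d$ has density at most $4e^{-\gamma^2n/100}$. The earlier certificates of Kauers, O'Donnell, Tan and Zhou have degree about $1/\gamma$ and give density $o(1)$. Our bound rules out the possibility, raised by these authors, that the Frankl–Rödl graphs have vertex cover integrality gap $2-o(1)$ at every fixed order. We also obtain a degree four certificate for the Frankl–Rödl theorem on forbidden intersections. In the other direction, on every graph the $s$-point bound obtained by conditioning the first order moment matrix is at most $10s(6\overline{\vartheta^+}(G))^{s-1}$, where $\overline{\vartheta^+}$ is Szegedy's bound. Hence on some Hamming graphs it needs $s=\Omega(n)$ to match $\psi^{(2)}$.

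**Key words.** chromatic number, semidefinite programming, Lasserre hierarchy, Hamming graph, Frankl–Rödl theorem

**AMS subject classifications.** 05C15, 05D05, 90C22, 90C27

## 1. Introduction

The theta number $\overline\vartheta(G)$ of Lovász [21] is the basic efficiently computable lower bound for the chromatic number $\chi(G)$. Starting from Lasserre's bounds $las^{(r)}(G)$ for the stability number $\alpha(G)$ [19], Gvozdenović and Laurent [12] defined a hierarchy

$$\overline\vartheta(G)=\psi^{(1)}(G)\le\psi^{(2)}(G)\le\dots\le\chi^*(G)\le\chi(G),$$

where $\chi^*(G)$ is the fractional chromatic number. They also introduced cheaper bounds $\psi(G)$ and $\Psi_\ell(G)$, based on principal submatrices of order two moment matrices. They computed these for *Hamming graphs* $H(n,\mathcal D)$, whose nodes are the words in $\{0,1\}^n$ and whose edges are the pairs with distance in $\mathcal D$. For $n\le20$ they found large improvements over $\overline\vartheta$. This raises the question of how strong the order two bounds are when $n$ grows.

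Hamming graphs are a severe test. Let $d=(1-\gamma)n$ be even, with $0<\gamma\le1/4$. The graph $H(n,d):=H(n,\{d\})$ is known as a *Frankl–Rödl graph*. It has $\overline\vartheta\le2+4\gamma$, while its stable sets have density at most $ne^{-\Omega(\gamma^2n)}$ [9, 10]. These graphs and their close relatives are the standard examples on which semidefinite relaxations of coloring and vertex cover fail [5, 15, 18]. For $\gamma$ of order $\sqrt{(\log n)/n}$, their vertex cover integrality gap is still $2-o(1)$ after $\Omega(\sqrt{n/\log n})$ rounds of the Lovász–Schrijver semidefinite procedure [10], and at level six of the Sherali–Adams semidefinite hierarchy [3].

The closest earlier work on the Lasserre hierarchy is that of Kauers, O'Donnell, Tan and Zhou [16]. For fixed $\gamma$ they certify density $o(1)$ by sums of squares of degree $4\lceil1/(4\gamma)\rceil$, that is, at order $2\lceil1/(4\gamma)\rceil$. Their technique needs $\gamma\gg1/\log n$, and they suggest that for $\gamma$ of order $\sqrt{(\log n)/n}$ the gap $2-o(1)$ may survive every fixed order.

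We show that order two suffices in the whole range, and that it gives the right order of magnitude in the exponent. For all even $d$ with $n/11\le d\le n$,

$$las^{(2)}(H(n,d))\le4\,e^{-(n-d)^2/(100n)}\,2^n. \tag{1.1}$$

More generally, our main result (Theorem 3.1) implies that every Hamming graph $G=H(n,\mathcal D)$ with $\mathcal D\neq\emptyset$ satisfies

$$\ln\psi^{(2)}(G)\ \asymp\ \ln\chi^*(G)\ \asymp\ 1+\max_{d\in\mathcal D,\ d\text{ even}}\ \frac{d(n-d)}{n}\ln\frac nd, \tag{1.2}$$

with absolute implied constants. Thus, whenever the stable sets in a sequence of Hamming graphs have vanishing density, the order two relaxation proves it. We obtain exponential bounds also for larger alphabets and for forbidden intersections, though there we do not claim a matching estimate in all ranges.

The cheaper bounds behave very differently. On every graph, $\psi(G)$ and $\Psi_\ell(G)$ are $O(\overline{\vartheta^+}(G)^2)$, even with nonnegativity constraints. A polynomial estimate also holds at each fixed level of the hierarchy obtained by conditioning the first order moment matrix (Theorem 5.1). All these parameters are therefore bounded on $H(n,3n/4)$ and polynomial in $n$ on the orthogonality graph $H(n,n/2)$, whereas $\psi^{(2)}$ is exponential on both when the distance is even. For the orthogonality graph, Schrijver's three-point bound [25] is known to be exact at $n=16$ [6], and the four-point bound of [11] at $n=24$ (see [14]). Our results show that the ratio of these two bounds grows exponentially along multiples of four.

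The proof of (1.1) is short. For a feasible solution, let $b_m$ be the average value of a pair of words that agree in $m$ positions. The four corners of a rectangle can be split into two sides or into two diagonals, and the order two moment matrix gives both splittings the same value. This yields $b_m\le\sqrt{b_t}+\lambda$, where $m$ can be almost $2t$ and $\lambda$ is small. Since this is an inequality between numbers, it can be iterated without raising the order.

Splitting the forbidden distance between two blocks of coordinates is an idea used by Keevash and Long [17], together with dependent random choice and the Frankl–Wilson theorem. A single step of our iteration is also akin to the degree four case of the reverse hypercontractive inequality in [16]. Our contribution concerns what the relaxation can certify. For $\alpha(H(n,d))$ itself more precise results are available in various ranges; see, e.g., [2, 8, 14]. We have not optimized the constants, and we do not determine the exact exponential rate of $\psi^{(2)}$.

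**Contents of the paper.** Section 2 recalls the semidefinite bounds and proves the eigenvalue estimates that we need. In Section 3 we prove (1.1) and (1.2). Section 4 treats larger alphabets and forbidden intersections. Section 5 gives the upper estimates for the bounds obtained by conditioning.

**Notation.** All graphs $G=(V,E)$ have at least one edge. We write $\mathcal P_r(V)$ for the family of subsets of $V$ of size at most $r$, and abbreviate $x_{\{u\}},x_{\{u,v\}},x_{\{u,v,w\}}$ to $x_u,x_{uv},x_{uvw}$. Repeated indices are allowed, so $x_{uu}=x_u$. The identity matrix, the all-ones matrix and the all-ones vector are $\mathbf I$, $\mathbf J$ and $\mathbf e$. The entrywise product of matrices is denoted by $\circ$; it preserves positive semidefiniteness. A maximum over the empty set is $0$.

## 2. Semidefinite Bounds and Eigenvalues

### 2.1. The parameters

For $x\in\mathbb R^{\mathcal P_{2r}(V)}$, the moment matrix of order $r$ is $M_r(x):=(x_{I\cup J})_{I,J\in\mathcal P_r(V)}$. Set

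$$las^{(r)}(G):=\max\sum_{u\in V}x_u\quad\text{s.t. } M_r(x)\succeq0,\ x_\emptyset=1,\ x_{uv}=0\ (uv\in E),$$

$$\psi^{(r)}(G):=\min\ x_\emptyset\quad\text{s.t. } M_r(x)\succeq0,\ x_u=1\ (u\in V),\ x_{uv}=0\ (uv\in E).$$

By semidefinite duality, upper bounds on $las^{(r)}(G)$ correspond to sum of squares certificates of degree $2r$. The order $r$ relaxation of vertex cover has value $|V|-las^{(r)}(G)$. By [12, Theorem 3.1],

$$2\le\overline\vartheta(G)\le\psi^{(2)}(G)\le\chi^*(G). \tag{2.1}$$

For vertex-transitive $G$, the same theorem and the usual formula for $\chi^*$ give

$$\psi^{(2)}(G)\,las^{(2)}(G)=|V|=\chi^*(G)\,\alpha(G). \tag{2.2}$$

The number $\overline\vartheta(G)$ is the least $\kappa>0$ for which some symmetric matrix $F$ satisfies

$$F_{uu}=1\ (u\in V),\qquad F_{uv}=0\ (uv\in E),\qquad\kappa F\succeq\mathbf J. \tag{2.3}$$

Szegedy's bound $\overline{\vartheta^+}(G)$ [27] is obtained by also requiring $F\ge0$ entrywise.

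If $M_2(x)\succeq0$ and $x_\emptyset=1$, there are vectors $z_I$ ($I\in\mathcal P_2(V)$) with

$$\langle z_I,z_J\rangle=x_{I\cup J}. \tag{2.4}$$

Then $\|z_\emptyset\|=1$ and $\langle z_\emptyset,z_I\rangle=\|z_I\|^2=x_I$, so $0\le x_I\le1$ for $|I|\le2$.

### 2.2. Eigenvalue estimates

We use Hoffman's ratio bound in the following form.

**Lemma 2.1.** *Let $\lambda,\varepsilon\ge0$, and let $P$ be a symmetric stochastic $N\times N$ matrix whose eigenvalues are at least $-\lambda$. Let $z_0$ be a unit vector. Suppose that $z_1,\dots,z_N$ satisfy $\langle z_0,z_i\rangle=\|z_i\|^2=b$, and that $\langle z_i,z_j\rangle\le\varepsilon$ whenever $P_{ij}>0$. Then $b\le\sqrt\varepsilon+\lambda$.*

*Proof.* Checking on $\mathbf e$ and on its orthogonal complement shows that $P+\lambda\mathbf I\succeq\mathbf J/N$. Taking the inner product with the Gram matrix of $z_1,\dots,z_N$, we find

$$b^2\le\Big\|\frac1N\sum_{i=1}^N z_i\Big\|^2\le\varepsilon+\lambda b.$$

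This is impossible if $b>\sqrt\varepsilon+\lambda$. □

Let $A_i$ be the adjacency matrix of the distance $i$ relation on $\{0,\dots,q-1\}^m$. Counting neighbors gives

$$A_1A_i=(i+1)A_{i+1}+i(q-2)A_i+(m-i+1)(q-1)A_{i-1}.$$

Hence $i!A_i=f_i(A_1)$, where $f_0=1$, $f_1(y)=y$ and

$$f_{i+1}(y)=\big(y-i(q-2)\big)f_i(y)-i(m-i+1)(q-1)f_{i-1}(y). \tag{2.5}$$

For $1\le d\le m$, let $-\lambda_q(m,d)$ be the least eigenvalue of the stochastic matrix $A_d/\big(\binom md(q-1)^d\big)$. Its trace is zero, so $\lambda_q(m,d)>0$.

These eigenvalues are normalized values of Krawtchouk polynomials and have been studied extensively; see [23, 24]. We need explicit estimates that are uniform in $m$ and $d$. The first uses a comparison with Chebyshev polynomials, in the manner of Askey [1].

**Lemma 2.2.** *If $d$ is even and $2\le d\le m/2$, then*

$$\lambda_2(m,d)\le\Big(\frac{4d}m\Big)^{d/2}\qquad\text{and}\qquad\lambda_2(m,d)\le2\exp\Big(-\frac{d(m-2d)^2}{2m^2}\Big).$$

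*Proof.* Set $\beta_i:=i(m-i+1)$, $\beta:=\beta_{d-1}$ and $y_0:=2\sqrt\beta$. We have $y_0^2\le4dm$ and

$$y_0^2=(m+1)^2-(m-2d+3)^2\le m^2+2m-(m-2d)^2.$$

As $e^{d/m}\le2$, both assertions follow from

$$\lambda_2(m,d)\le(y_0/m)^d. \tag{2.6}$$

This is trivial if $y_0\ge m$, so assume $y_0<m$.

By (2.5), $f_j$ is a weighted matching polynomial:

$$f_j(y)=\sum_My^{j-2|M|}\prod_{\{i,i+1\}\in M}(-\beta_i),$$

where $M$ runs over the matchings of the path $1,2,\dots,j$. Let $U_j$ be the same polynomial with every $\beta_i$ replaced by $\beta$. Then

$$U_j(y_0\cos\omega)=\beta^{j/2}\,\frac{\sin((j+1)\omega)}{\sin\omega}.$$

Thus $U_j>0$ on $[y_0,\infty)$, and $|U_j|\le U_j(y_0)$ on $[-y_0,y_0]$.

Let $j\le d$, so that $\beta_i\le\beta$ for all $i<j$. Substitute $-\beta_i=(\beta-\beta_i)-\beta$, expand, and group the terms according to the set of edges on which $\beta-\beta_i$ is chosen. Deleting the endpoints of these edges leaves a union of paths. Therefore $f_j$ is $U_j$ plus a nonnegative combination of products of the $U_i$. It follows that $f_j>0$ on $[y_0,\infty)$ and $|f_j|\le f_j(y_0)$ on $[-y_0,y_0]$. Since $f_d$ is an even function, $f_d(y)\ge-f_d(y_0)$ for all real $y$.

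Finally, the positive ratios $r_i:=f_{i+1}(y_0)/f_i(y_0)$, for $0\le i<d$, satisfy $r_i\le(y_0/m)(m-i)$. Indeed $r_0=y_0$, and by induction

$$r_i=y_0-\frac{\beta_i}{r_{i-1}}\le y_0-\frac{im}{y_0}\le y_0-\frac{iy_0}m.$$

Hence $f_d(y_0)\le(y_0/m)^d\,d!\binom md$, which gives (2.6). □

**Lemma 2.3.** *For every $d\ge1$, $\lambda_3(100d,d)\le(2/3)^d$.*

*Proof.* Let $m=100d$. By (2.5), $f_d$ is the characteristic polynomial of a symmetric tridiagonal matrix with diagonal entries in $[0,d]$ and off-diagonal entries in $[0,\sqrt{2dm}]$. Its zeros therefore have modulus at most $d+2\sqrt{2dm}<0.3m$.

Every eigenvalue $y$ of $A_1$ is at least $-m$. If $f_d(y)<0$, then also $y<0.3m$, so $|f_d(y)|\le(1.3m)^d$. Now divide by $d!\binom md2^d\ge(1.98m)^d$. □

## 3. The Order Two Bound for Hamming Graphs

### 3.1. The main result

For $1\le d\le n$ and $\mathcal D\subseteq\{1,\dots,n\}$, set

$$\varphi(n,d):=\frac{d(n-d)}n\ln\frac nd,\qquad\varphi(n,\mathcal D):=\max_{d\in\mathcal D,\ d\text{ even}}\varphi(n,d).$$

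Since $(n-d)/n\le\ln(n/d)\le(n-d)/d$, we have

$$\frac dn\cdot\frac{(n-d)^2}n\le\varphi(n,d)\le\frac{(n-d)^2}n. \tag{3.1}$$

**Theorem 3.1.** *For every $n\ge1$ and every nonempty $\mathcal D\subseteq\{1,\dots,n\}$, the graph $G=H(n,\mathcal D)$ satisfies*

$$\tfrac14\,e^{\varphi(n,\mathcal D)/100}\le\psi^{(2)}(G)\le\chi^*(G)\le e^{9\varphi(n,\mathcal D)+11}.$$

We first record some consequences.

**Corollary 3.2.**

(a) *Every Hamming graph $G=H(n,\mathcal D)$ satisfies $\chi^*(G)\le\psi^{(2)}(G)^{3000}$ and $\chi(G)\le(n+1)\,\psi^{(2)}(G)^{3000}$.*

(b) *Along any sequence of Hamming graphs, $las^{(2)}(G)=o(2^n)$ if and only if $\alpha(G)=o(2^n)$.*

(c) *For the graphs $H(n,d)$ with $d$ even, the conditions in (b) hold if and only if $(n-d)/\sqrt n\to\infty$. In that case the order two relaxation of vertex cover has integrality gap $1+o(1)$.*

*Proof.* Put $L:=\ln\psi^{(2)}(G)$, so $L\ge\ln2$ by (2.1). The theorem gives $\varphi(n,\mathcal D)\le300L$, and then $\ln\chi^*(G)\le2700L+11\le3000L$. Together with Lovász's inequality $\chi\le(1+\ln\alpha)\chi^*$ [20], this proves (a). Part (b) follows from (a), (2.1) and (2.2).

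By the theorem, the conditions in (b) hold for $H(n,d)$ exactly when $\varphi(n,d)\to\infty$. By (3.1) this forces $(n-d)^2/n\to\infty$, and the converse holds for $d\ge n/2$. For $2\le d\le n/2$ we have $\varphi(n,d)\ge\frac d2\ln\frac nd$, which tends to infinity with $n$, uniformly in $d$. This proves (c). □

The main step is the following inequality. It uses no edge conditions, so it is a degree four version of a density Frankl–Rödl theorem, of the kind proved by Benabbas, Hatami and Magen [4]. The case $\varepsilon=0$ gives (1.1), which is trivial for $d=n$.

**Theorem 3.3.** *Let $V=\{0,1\}^n$, and let $x\in\mathbb R^{\mathcal P_4(V)}$ satisfy $M_2(x)\succeq0$ and $x_\emptyset=1$. Let $d$ be even with $n/11\le d<n$, and set $t:=n-d$. If $\varepsilon$ is the average of $x_{uv}$ over the pairs at distance $d$, then*

$$\frac1{2^n}\sum_{u\in V}x_u\le4\max\big\{e^{-t^2/(100n)},\ \varepsilon^{t/(6n)}\big\}.$$

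### 3.2. Sides and diagonals

Throughout this subsection, $V=\{0,1\}^n$, $M_2(x)\succeq0$, $x_\emptyset=1$, and $x_{uv}$ depends only on the distance between $u$ and $v$. Write

$$b_m:=x_{uv}\quad\text{when $u$ and $v$ agree in exactly $m$ positions.}$$

In particular $b_n=x_u$ for every $u$.

**Lemma 3.4.** *For $0\le t<m\le n$, we have $b_m\le\sqrt{b_t}+\lambda_2(m,m-t)$.*

*Proof.* Take vectors $z_I$ as in (2.4), and let $\mathbf 0,\mathbf 1$ be the constant words of length $n-m$. For $w\in\{0,1\}^m$ set

$$I_w:=\{(w,\mathbf 0),(w,\mathbf 1)\}.$$

This is a singleton if $m=n$. In all cases $\langle z_\emptyset,z_{I_w}\rangle=\|z_{I_w}\|^2=b_m$.

Let $w,w'$ be at distance $m-t$, and consider the diagonals

$$I':=\{(w,\mathbf 0),(w',\mathbf 1)\},\qquad I'':=\{(w,\mathbf 1),(w',\mathbf 0)\}.$$

Each consists of two words that agree in exactly $t$ positions. As $I_w\cup I_{w'}=I'\cup I''$, we get

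$$\langle z_{I_w},z_{I_{w'}}\rangle=\langle z_{I'},z_{I''}\rangle\le\|z_{I'}\|\,\|z_{I''}\|=b_t.$$

Apply Lemma 2.1 to the vectors $z_{I_w}$ and the normalized distance $m-t$ matrix of $\{0,1\}^m$. □

One application of the lemma can nearly double the number of agreements, at the price of halving the exponent. The next proposition shows that the losses do not accumulate.

**Proposition 3.5.** *Let $80\le t\le n$ and $0\le a\le t^2/100$, and assume $b_t\le e^{-6a/t}$. Then, for every $m\equiv t\pmod2$ with $1.1t\le m\le n$,*

$$b_m\le4E_m,\qquad\text{where }E_m:=\exp\Big(-\frac a{m-\frac34t}\Big).$$

*Proof.* We use induction on $m$.

Suppose first that $m=\nu t$ with $1.1\le\nu\le1.5$. The number $d:=m-t$ is even and lies in $[2,m/2]$. Moreover,

$$\Big(m-\frac34t\Big)\frac{d(m-2d)^2}{2m^2}=t^2g(\nu),\qquad g(\nu):=\frac12\Big(1-\frac3{4\nu}\Big)\Big(1-\frac1\nu\Big)(2-\nu)^2.$$

On $[1.1,1.5]$ the function $g$ is a product of positive concave functions. It is therefore log-concave and attains its minimum at an endpoint. Since $g(1.1)>0.011$ and $g(1.5)=1/48$, we have $t^2g(\nu)\ge a$. Lemma 2.2 gives $\lambda_2(m,d)\le2E_m$. Also $m-\frac34t\ge t/3$, so $\sqrt{b_t}\le e^{-3a/t}\le E_m$. By Lemma 3.4, $b_m\le3E_m$.

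Now suppose $m>1.5t$, so that $m-\frac34t\ge m/2$. Let $m'$ be the largest integer with

$$m'\le\frac m2+\frac38t,\qquad m'\equiv m\pmod2,$$

and let $d:=m-m'$, an even number. Using $t\ge80$, we obtain

$$m'>\frac98t-2\ge1.1t,\qquad d\ge\frac m4,\qquad m-2d>\frac34t-4\ge0.7t.$$

Thus the induction hypothesis applies to $m'$. As $m'-\frac34t\le\frac12(m-\frac34t)$, it gives $b_{m'}\le4E_{m'}\le4E_m^2$. Furthermore,

$$\Big(m-\frac34t\Big)\frac{d(m-2d)^2}{2m^2}\ge\frac{0.49\,t^2}{16}\ge a,$$

so $\lambda_2(m,d)\le2E_m$ by Lemma 2.2. Lemma 3.4 now gives $b_m\le\sqrt{b_{m'}}+\lambda_2(m,d)\le4E_m$. □

### 3.3. Proofs of the theorems

*Proof of Theorem 3.3.* Averaging $x$ over the isometries of the cube preserves the hypotheses and both averages in the statement. We may therefore use the notation of Section 3.2. Then $\varepsilon=b_t$, and we have to bound $b_n$.

If $t<80$, then $4e^{-t^2/(100n)}\ge4e^{-0.8}>1\ge b_n$. Otherwise take

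$$a:=\min\Big\{\frac{t^2}{100},\ \frac t6\ln\frac1\varepsilon\Big\},$$

where $\ln(1/0)=\infty$. The assumptions on $d$ give $n\equiv t\pmod2$ and $n\ge1.1t$. Proposition 3.5 with $m=n$ yields $b_n\le4e^{-a/n}$, as required. □

*Proof of Theorem 3.1.* The middle inequality is part of (2.1).

For the left inequality we may assume $\varphi(n,\mathcal D)>0$. Choose an even $d\in\mathcal D$ attaining the maximum; then $d<n$. Let $x$ be an optimal solution for $las^{(2)}(G)$ that is invariant under the isometries of the cube. We have $b_{n-d}=0$, and $b_n=1/\psi^{(2)}(G)$ by (2.2).

If $d\ge n/11$, Theorem 3.3 and (3.1) give $b_n\le4e^{-\varphi(n,d)/100}$. If $d<n/11$, then $\ln\frac n{4d}\ge0.4\ln\frac nd$, and Lemmas 3.4 and 2.2 give

$$b_n\le\lambda_2(n,d)\le(4d/n)^{d/2}\le e^{-\varphi(n,d)/5}.$$

For the right inequality, recall that $\chi^*$ is submultiplicative under unions of edge sets, as one sees by intersecting the stable sets of two fractional colorings. We split $\mathcal D$ into three parts, ignoring any that is empty.

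- The odd distances define a bipartite graph, which contributes a factor $2$.

- Consider the even distances that are at most $n/2$, and let $d$ be the largest. Greedy coloring uses at most $\sum_{i\le d}\binom ni\le(en/d)^d\le e^{5\varphi(n,d)}$ colors.

- Consider the even distances above $n/2$. Let $d$ be the smallest, and set $t:=n-d$. The words of weight at most $d/2-1$ form a stable set $S$ for these distances.

To estimate $|S|$, use

$$\binom ni\ge\frac{2^n}{\sqrt{2n}}\,e^{-(n-2i)^2/n}\qquad(0\le i\le n).$$

This follows from the standard bound $\binom ni\ge e^{nh(i/n)}/\sqrt{2n}$ [23, Chapter 10] and from $\ln2-h(p)\le(1-2p)^2$, where $h$ is the entropy function in natural units. Sum over $i=d/2-1-j$ for the integers $0\le j<\sqrt n/4$. These values satisfy $i\ge0$ and $0\le n-2i\le t+2\sqrt n$. Hence, by (3.1),

$$\frac{|S|}{2^n}\ge\frac1{4\sqrt2}\,e^{-2t^2/n-8}\ge e^{-4\varphi(n,d)-10}.$$

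By (2.2), the third part contributes at most $e^{4\varphi(n,d)+10}$. Multiplying the three factors completes the proof. □

## 4. Larger Alphabets and Forbidden Intersections

Let $X$ be one of the following metric spaces:

- the words of length $k$ over an alphabet of size $q\ge3$, with the Hamming distance;
- the $k$-subsets of an $n$-set, where $n\ge2k$, with the distance $|u\setminus v|$.

In these spaces no parity condition on the distance is needed.

**Theorem 4.1.** *Let $1\le d\le k$, and let $G$ be the graph on $X$ whose edges are the pairs at distance $d$. With $\mu:=\min\{d/2,\ (k-d)^2/k\}$,*

$$las^{(2)}(G)\le5e^{-\mu/250}|X|,\qquad\text{equivalently,}\qquad\psi^{(2)}(G)\ge\tfrac15e^{\mu/250}.$$

For instance, let $k\le n/2$ and forbid an intersection size $l$ with $\eta n\le l\le k-\eta n$, where $\eta>0$. Then $d=k-l$ and $\mu\ge\eta^2n$. This is the forbidden intersection theorem of Frankl and Rödl [9] for uniform families, now with a certificate of degree four.

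*Proof.* The space $X$ contains isometric copies of $\{0,1\}^m$ for $m\le k$ and of $\{0,1,2\}^m$ for $m\le k/2$. For words this is clear. For sets, take $m$ disjoint pairs or triples, choose one element from each, and add $k-m$ fixed further elements.

The isometries of $X$ act transitively on the pairs at each distance. Take an invariant optimal solution $x$ for $las^{(2)}(G)$, and let $B_j$ be the value of $x_{uv}$ at distance $j$. Then $B_d=0$, and we must show $B_0\le5e^{-\mu/250}$. This is trivial for $\mu\le400$, so assume $\mu>400$.

Set $t:=\min\{d,k-d\}$. Then $\mu=t^2/(d+t)$ and $d\ge t\ge2\mu>800$. Let $d'$ be the largest integer with $d'\le d/200$ and $d'\equiv d\pmod2$, so that $d'>d/200-2>0$.

Restrict $x$ to a copy of $\{0,1\}^{d+t}$. There $b_t=B_d=0$. Proposition 3.5, with $a=t^2/100$ and $m=d+t-d'$, gives

$$B_{d'}\le4e^{-\mu/100}.$$

Next apply Lemma 2.1 to the vectors $z_{\{u\}}$, where $u$ runs over a copy of $\{0,1,2\}^{100d'}$, and to the normalized distance $d'$ matrix. By Lemma 2.3,

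$$B_0\le\sqrt{B_{d'}}+(2/3)^{d'}\le2e^{-\mu/200}+\tfrac94e^{-d/500}\le5e^{-\mu/250}.\qquad□$$

## 5. Bounds Obtained by Conditioning

### 5.1. The $s$-point bounds

Lemma 3.4 uses rows of $M_2(x)$ indexed by many disjoint pairs. The bound $\psi(G)$ of [12] keeps, for each node $h$, only the principal submatrix indexed by $\mathcal P_1(V)$ and the pairs containing $h$. We show that this restriction ties the bound to the theta number on every graph, and that conditioning on any fixed number of nodes does not change this.

Let $s\ge2$. For $x\in\mathbb R^{\mathcal P_s(V)}$ and $|I\cup J|\le s$, set

$$x(I,J):=\sum_{K\subseteq J}(-1)^{|K|}x_{I\cup K}.$$

This vanishes when $I\cap J\ne\emptyset$. Consider the conditions

$$x(I,J)\ge0\qquad(|I\cup J|\le s), \tag{5.1}$$

$$N_{I,J}:=\big(x(I\cup Y\cup Z,J)\big)_{Y,Z\in\mathcal P_1(V)}\succeq0\qquad(|I\cup J|\le s-2). \tag{5.2}$$

Define $\psi_{[s]}(G)$ as the least value of $1/p$, with $p>0$, for which some $x$ satisfies (5.1) and (5.2), has $x_\emptyset=1$ and $x_u=p$ for all $u$, and vanishes on all sets containing an edge.

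The inequalities (5.1) are the Sherali–Adams constraints [26]. The conditions (5.2) define the block-diagonal hierarchy of [13], which refines the semidefinite hierarchy of Lovász and Schrijver [22]. The submatrix used in $\psi(G)$ is positive semidefinite exactly when $N_{\{h\},\emptyset}$ and $N_{\emptyset,\{h\}}$ are. Thus $\psi_{[3]}(G)$ is at least $\psi(G)$ and its nonnegative variant $\psi_{\ge0}(G)$. For Hamming graphs its constraints include those of Schrijver's bound [25].

**Theorem 5.1.** *For every graph $G$ and every $s\ge2$,*

$$\psi_{[s]}(G)\le10s\,\big(6\,\overline{\vartheta^+}(G)\big)^{s-1}.$$

Our solution is a weighted relative of the moments of Feige and Krauthgamer [7]. The weights come from applying a power series to a Gram matrix, a device used in [5, 10].

**Lemma 5.2.** *Let $\kappa:=\overline{\vartheta^+}(G)$ and $R:=6\kappa$. There is a symmetric matrix $W$ with entries in $[0,4\kappa]$, equal to $4\kappa$ on the diagonal and to $0$ on the edges, such that*

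$$W\succeq2\mathbf J,\qquad D_hWD_h\preceq R^2W\quad(h\in V).$$

*Here $D_h$ is the diagonal matrix with entries $W_{hu}$, $u\in V$.*

*Proof.* Take $F\ge0$ as in (2.3). Its entries lie in $[0,1]$. Set $T_{uv}:=1-\sqrt{1-F_{uv}}$ and $W:=4\kappa T$.

The series $1-\sqrt{1-y}=y/2+y^2/8+\cdots$ has nonnegative coefficients and converges on $[0,1]$. Hence $T\succeq F/2$ and $W\succeq2\mathbf J$. Moreover,

$$T\circ T=2T-F\preceq2T.$$

If $T_h$ is the $h$-th column of $T$, then $T_hT_h^{\top}\preceq T$, because $T\succeq0$ and $T_{hh}=1$. Therefore $T\circ(T_hT_h^{\top})\preceq2T$. After scaling, this reads $D_hWD_h\preceq32\kappa^2W$. □

*Proof of Theorem 5.1.* Set $\theta:=1/(10s)$, $p:=\theta/R^{s-1}$, and

$$x_S:=p^{|S|}\prod_{\{u,v\}\subseteq S,\ u\ne v}W_{uv},\qquad w_S(u):=p\prod_{h\in S}W_{hu}. \tag{5.3}$$

Then $x_\emptyset=1$, $x_u=p$, and $x_S=0$ if $S$ contains an edge. We have $0\le w_S(u)\le pR^{|S|}$. For distinct $u,v\notin S$,

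$$x_{S\cup\{u\}}=x_Sw_S(u),\qquad x_{S\cup\{u,v\}}=x_Sw_S(u)w_S(v)W_{uv}.$$

Let $I,J$ be disjoint with $|I\cup J|\le s$. Adding the elements of $K\subseteq J$ one at a time gives $x_{I\cup K}\le\theta^{|K|}x_I$. Condition (5.1) follows, since

$$\sum_{\emptyset\ne K\subseteq J}\theta^{|K|}\le e^{1/10}-1<\frac18. \tag{5.4}$$

Now assume $|I\cup J|\le s-2$. In $N_{I,J}$ the rows indexed by nodes of $I$ repeat the row $\emptyset$, and those indexed by nodes of $J$ are zero. It suffices to test vectors $(c_0,c)\in\mathbb R\times\mathbb R^V$ with $c$ vanishing on $I\cup J$. On such a vector the quadratic form of $N_{I,J}$ equals

$$\sum_{K\subseteq J}(-1)^{|K|}x_{I\cup K}\,Q_{I\cup K}, \tag{5.5}$$

where, writing $y_S:=w_S\circ c$,

$$Q_S:=c_0^2+2c_0\,\mathbf e^{\top}y_S+y_S^{\top}Wy_S+\sum_uw_S(u)\big(1-4\kappa w_S(u)\big)c_u^2.$$

We compare $Q_S$ with

$$L_S:=c_0^2+y_S^{\top}Wy_S+\sum_uw_S(u)c_u^2.$$

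From $W\succeq2\mathbf J$ we get $|2c_0\,\mathbf e^{\top}y_S|\le(c_0^2+y_S^{\top}Wy_S)/\sqrt2$. Also $4\kappa w_S(u)\le\theta$ for $|S|\le s-2$. Hence

$$\tfrac14L_S\le Q_S\le2L_S.$$

Let $|S|\le s-3$ and $h\notin S$. As $y_{S\cup\{h\}}=D_hy_S$, Lemma 5.2 gives $L_{S\cup\{h\}}\le R^2L_S$. Combined with $x_{S\cup\{h\}}\le pR^{s-3}x_S$, this yields

$$x_{S\cup\{h\}}L_{S\cup\{h\}}\le\theta\,x_SL_S.$$

By (5.4), the sum (5.5) is at least $x_IL_I(\frac14-2\cdot\frac18)=0$. This proves (5.2). □

### 5.2. The bound $\Psi_\ell$

Let $G_l$ be the Cartesian product of $K_l$ and $G$. We view its nodes as pairs $(i,u)$ of a color and a node of $G$. The parameter $\Psi_\ell(G)$ of [12] is the least $l$ for which some $y\in\mathbb R^{\mathcal P_3(V(G_l))}$ has $y_\emptyset=1$ and $\sum_{i,u}y_{(i,u)}=|V|$, vanishes on the edges of $G_l$, and satisfies (5.2) on $G_l$ with $s=3$. Adding $y\ge0$ defines $\Psi_{\ell_{\ge0}}(G)$.

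**Proposition 5.3.** *For every graph $G$, $\Psi_\ell(G)\le\Psi_{\ell_{\ge0}}(G)\le2200\,\overline{\vartheta^+}(G)^2$.*

*Proof.* Take $x$ from (5.3) with $s=3$, so that $1/p=1080\kappa^2$. Set $l:=\lceil2/p\rceil+3\le2200\kappa^2$.

Partition each triple $\{u,v,w\}$ of nodes at random, as follows. It forms one block with probability $x_{uvw}/p$. It splits as $\{u,v\},\{w\}$ with probability $(x_{uv}-x_{uvw})/p$, and similarly for the other two pairs. Otherwise it splits into singletons. These probabilities are nonnegative, by (5.1) and $x_{uv}/p\le4\kappa p<1/3$. A pair $\{u,v\}$ forms one block with probability $x_{uv}/p$.

Give the blocks distinct colors from $\{1,\dots,l\}$, uniformly at random. We obtain consistent distributions on the proper colorings of all sets of at most three nodes. Let $y_S$ be the probability that $u$ has color $i$ for all $(i,u)\in S$. Only (5.2) needs checking.

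The matrix for the event that $h$ does not have color $i$ is the sum of the matrices for the other colors of $h$. The unconditioned matrix is the sum over all colors. By symmetry it suffices to condition on $h$ having color $1$. The row $\emptyset$ then repeats the row $(1,h)$ and may be dropped. Set

$$A:=(x_{uv}/p)_{u,v},\quad B:=(x_{huv}/p)_{u,v},\quad b:=(x_{hu}/p)_u,\quad C:=\mathbf J-\mathbf eb^{\top}-b\mathbf e^{\top}+B.$$

For distinct colors $i,j\ge2$, the blocks $(1,1)$, $(1,i)$, $(i,i)$ and $(i,j)$ of the conditional moment matrix are, respectively,

$$B,\qquad\frac{b\mathbf e^{\top}-B}{l-1},\qquad\frac{A-B}{l-1},\qquad\frac{C-(A-B)}{(l-1)(l-2)}.$$

Decompose test vectors into those that are constant over the colors $2,\dots,l$ and those that are supported on these colors and sum to zero over them, as in [12, Lemma 3.12]. The matrix is positive semidefinite exactly when

$$\begin{pmatrix}B&b\mathbf e^{\top}-B\\ \mathbf eb^{\top}-B&C\end{pmatrix}\succeq0\qquad\text{and}\qquad(l-1)(A-B)\succeq C. \tag{5.6}$$

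By (5.2) for $x$, the matrix $B$ is the Gram matrix of some vectors $\xi_u$, with $\|\xi_h\|=1$. The first matrix in (5.6) is the Gram matrix of the vectors $\xi_u$ and $\xi_h-\xi_u$, so it is positive semidefinite. This description also gives $C\preceq2\mathbf J+2B$.

Row $h$ vanishes in both $A-B$ and $C$, so for the second condition we restrict all matrices to $V\setminus\{h\}$. There $A=pW+(1-4\kappa p)\mathbf I$. Lemma 5.2 and $pR^2=1/30$ give

$$B\preceq p^2D_hWD_h+4\kappa p\,\mathbf I\preceq\tfrac12A,\qquad2\mathbf J\preceq W\preceq A/p.$$

Hence $C\preceq(1/p+1)A\preceq(2/p+2)(A-B)\preceq(l-1)(A-B)$. □

### 5.3. Separation on Hamming graphs

**Corollary 5.4.**

(a) *For $G=H(n,3n/4)$ with $8\mid n$,*

$$\Psi_{\ell_{\ge0}}(G)=O(1),\qquad\psi_{[s]}(G)\le10s\cdot54^{s-1},\qquad\psi^{(2)}(G)\ge\tfrac14e^{n/1600}.$$

*In particular, $\psi_{[s]}(G)\ge\psi^{(2)}(G)$ requires $s=\Omega(n)$.*

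(b) *For $G=H(n,n/2)$ with $4\mid n$,*

$$\Psi_{\ell_{\ge0}}(G)=O(n^2),\qquad\psi_{[s]}(G)\le10s(6n)^{s-1},\qquad\psi^{(2)}(G)\ge\tfrac14e^{n/400}.$$

*Proof.* The lower bounds follow from (1.1) and (2.2). For the upper bounds, consider the positive semidefinite matrix $\rho$ with entries $\rho_{uv}:=\frac1n\sum_i(-1)^{u_i+v_i}$.

In (a), the matrix $F:=(2\rho+\mathbf J)/3$ satisfies (2.3) with $\kappa=3$. Then $F\circ F$ is nonnegative and satisfies (2.3) with $\kappa=9$, so $\overline{\vartheta^+}(G)\le9$.

In (b), the matrix $\rho\circ\rho$ is nonnegative, has unit diagonal and vanishes on the edges. It is a sum of $n^2$ positive semidefinite matrices of rank one, $n$ of which equal $\mathbf J/n^2$. Thus $\overline{\vartheta^+}(G)\le n$.

Now apply Theorem 5.1 and Proposition 5.3. □
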